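# Pathwise observability estimates for the stochastic beam equation with multiplicative noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small the boundary observation of a clamped stochastic beam can be along a single sample path. We consider regular solutions whose drift and noise are bounded pointwise by a multiple of $|y|+|y_x|+|y_{xx}|+|y_t|$, and we observe $y_{xx}$ and $y_{xxx}$ at one end. Using a weighted identity for a frequency function, we show that, for large $\lambda$, the maximal energy exceeds $e^\lambda$ times the observation with probability at most $\exp(-c\lambda^{5/2})$. For the minimal energy the exponent is $3$. It becomes $5$ or $7$ when the noise is bounded by a multiple of $|y|+|y_x|$ or of $|y|$. We then construct linear equations, with bounded adapted coefficients and data depending on $\lambda$, which attain all four exponents. In contrast, a bounded adapted additive noise can make the observation of a nonzero solution vanish identically with probability arbitrarily close to one.

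## 1. Introduction

Let $I=[a,b]$ and $T>0$. We consider the clamped stochastic beam
$$
\begin{cases}
dy_t+y_{xxxx}\,dt=f\,dt+g\,dB(t)&\text{in }(0,T)\times I,\\
y=y_x=0&\text{on }(0,T)\times\{a,b\},\\
y(0)=y_0,\quad y_t(0)=y_1&\text{in }I,
\end{cases}\tag{1.1}
$$
where $B$ is a one dimensional standard Brownian motion and all functions are real. The energy and the boundary observation are
$$
\mathcal E(t)=\int_I(y_t^2+y_{xx}^2)\,dx,\qquad
\mathcal B(t)=y_{xx}^2(t,b)+y_{xxx}^2(t,b),\qquad
\mathcal S=\int_0^T\mathcal B(t)\,dt .
$$

Zhen, He, Xu and Yang [15] derived a Carleman estimate for (1.1) with zero initial and end values. They used it to bound $\mathbb E\,\mathcal E(T)$ in terms of $\mathbb E\,\mathcal S$ and norms of $f$ and $g$. Related estimates for stochastic beams and plates appear in [8, 11, 12], and for stochastic waves in [6, 14]. All these are inequalities between expectations.

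An observer, however, sees only one sample path, and a bound on $\mathbb E\,\mathcal S$ does not exclude that $\mathcal S=0$ on most paths. This paper answers the following question: *with what probability can the beam vibrate while its sensors record almost nothing?* To our knowledge, the question has not been considered before. The answer gives a probabilistic meaning to the factors $\lambda^7,\lambda^5,\lambda^3$ that multiply $y^2,y_x^2,y_{xx}^2$ in the Carleman estimate of [15].

We first fix the notation. The filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\},\mathbb P)$ satisfies the usual conditions, and $B$ is an $\{\mathcal F_t\}$-Brownian motion. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(I)$. The letters $c,C$ denote positive deterministic constants which may change from line to line.

By a *regular solution* of (1.1) we mean an adapted process such that, almost surely,
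$$(y,y_t)\in C\big([0,T];(H^4(I)\cap H_0^2(I))\times H_0^2(I)\big)$$
and the integrated equation holds in $L^2(I)$. Here $f,g$ are progressively measurable with paths in $L^2((0,T)\times I)$. This regularity gives a meaning to $\mathcal B(t)$, but the corresponding norms never enter our constants. Put
$$|y|_0=|y|,\qquad |y|_1=|y|+|y_x|,\qquad |y|_2=|y|+|y_x|+|y_{xx}|+|y_t|.$$
For $k\in\{0,1,2\}$ and $M>0$, we use the assumption
$$|f|\le M|y|_2,\qquad |g|\le M|y|_k\qquad\text{for a.e. }(t,x,\omega).\tag{H$_k$}$$
It covers regular solutions of linear equations with bounded adapted coefficients, and of Lipschitz semilinear equations having the zero solution.

Our main result is the following.

**Theorem 1.1 (Pathwise observability inequality).** *There are $c,\lambda_0>0$, depending only on $I,T,M$, such that every regular solution of (1.1) satisfying (H$_2$) obeys*
$$\mathbb P\Big(\max_{[0,T]}\mathcal E>e^{\lambda}\mathcal S\Big)\le\exp(-c\lambda^{5/2})\qquad\text{for all }\lambda\ge\lambda_0.$$

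**Remark 1.1.** Letting $\lambda\to\infty$, we see that $y\equiv0$ almost surely on the event $\{\mathcal S=0\}$. If the initial data are deterministic and $\Omega'$ is any event with $\mathbb P(\Omega')\ge\epsilon>0$, then choosing $\lambda$ with $\exp(-c\lambda^{5/2})\le\epsilon/2$ gives
$$\mathcal E(0)\le\exp\big(C(\log(2/\epsilon))^{2/5}\big)\,\mathbb E[\mathcal S\mid\Omega'].$$

It is less likely that the beam stays hidden while its energy is large during the whole time interval.

**Theorem 1.2 (Estimate for the minimal energy).** *Let $k\in\{0,1,2\}$. There are $c,\lambda_0>0$, depending only on $I,T,M$, such that every regular solution of (1.1) satisfying (H$_k$) obeys*
$$\mathbb P\Big(\min_{[0,T]}\mathcal E>e^{\lambda}\mathcal S\Big)\le\exp(-c\lambda^{7-2k})\qquad\text{for all }\lambda\ge\lambda_0.$$

None of these exponents can be improved, even for the linear equation
$$dy_t+y_{xxxx}\,dt=\sigma\,\partial_x^ky\,dB(t),\qquad y=y_x=0\ \text{ at }x=a,b.\tag{1.2}$$

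**Theorem 1.3 (Optimality).** *Let $T,M>0$. There are $C,\lambda_0>0$, depending only on $I,T,M$, with the following property. For each $\lambda\ge\lambda_0$ and each of the assertions below, there are a real progressively measurable coefficient $\sigma(t,x,\omega)$ with $|\sigma|\le M$ and a regular solution of (1.2), with deterministic initial data, for which that assertion holds.*

*(i) For $k=2$:* $\quad\mathbb P\big(\mathcal E(T)>e^\lambda\mathcal S\big)\ge\exp(-C\lambda^{5/2})$.

*(ii) For a given $k\in\{0,1,2\}$:* $\quad\mathbb P\big(\min_{[0,T]}\mathcal E>e^\lambda\mathcal S\big)\ge\exp(-C\lambda^{7-2k})$.

**Remark 1.2.** The exponent $5/2$ comes from a balance. For $k=2$, hiding the beam during a time $\delta$ has logarithmic cost $\lambda^3\delta$. Changing its energy by a factor $e^\lambda$ during that time costs $\lambda^2/\delta$. The cheapest choice is $\delta=\lambda^{-1/2}$. For $k=0,1$ we do not determine the optimal exponent for the maximal energy.

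In [15] the noise is only assumed to belong to $L^\infty_{\mathcal F}(0,T;H^4(I))$, the space of bounded adapted $H^4(I)$-valued processes. In that class there is no almost sure unique continuation.

**Theorem 1.4 (Additive noise).** *There are a deterministic $\phi\in C_0^\infty(a,b)$, $\phi\ne0$, and for every $\epsilon>0$ a process $g\in L^\infty_{\mathcal F}(0,T;H^4(I))$, such that (1.1) with $f=0$ and $(y_0,y_1)=(\phi,0)$ has a regular solution with the following property. With probability at least $1-\epsilon$,*
$$\operatorname{supp}y(t)\subset\operatorname{supp}\phi\quad\text{and}\quad\mathcal E(t)\ge\tfrac12\mathcal E(0)\qquad\text{for all }t\in[0,T].$$
*In particular $\mathbb P(\mathcal S=0)\ge1-\epsilon$.*

The proofs use several known ideas. The upper bounds combine the Schrödinger factorization of the plate operator [13] with logarithmic convexity of weighted norms, as in [4]. Pathwise logarithmic convexity was used for backward uniqueness of stochastic parabolic equations in [1, 2]. Gluing exact solutions to show that a Carleman exponent is optimal goes back to Meshkov [9]; see [3] for observability. We also use stabilization by Itô noise [5] and sideways power series with Gevrey data, as in [7]. The new ingredients are the large deviation estimate for the frequency function (Proposition 4.1), the exact cancellation of a force by a noise with the same spatial support (Proposition 5.2), and the construction of Section 6.

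Section 2 contains energy estimates, and Section 3 the weighted identity. Theorems 1.1 and 1.2 are proved in Section 4. In Section 5 we study the system with zero initial and end values and prove Theorem 1.4. Theorem 1.3 is proved in Section 6.

## 2. Energy estimates

We recall the exponential martingale inequality (see [10, Chapter IV]).

**Lemma 2.1.** *If $Z$ is a continuous local martingale with $Z(0)=0$, then for $\gamma,\rho>0$,*
$$\mathbb P\Big(\sup_t\big(Z(t)-\tfrac\gamma2\langle Z\rangle(t)\big)\ge\rho\Big)\le e^{-\gamma\rho}.$$
*In particular, if $\langle Z\rangle\le V$ for a constant $V$, then $\mathbb P(\sup|Z|\ge\rho)\le2e^{-\rho^2/(2V)}$.*

In Sections 2–4, $y$ is a regular solution satisfying (H$_k$), $\lambda\ge1$, and constants depend only on $I,T,M$. The notation $O(\kappa)$ stands for a process bounded by $C\kappa$. Set $\mathcal E_\lambda=\mathcal E+\lambda^4\|y\|^2$.

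**Lemma 2.2.** *Almost surely, either $\mathcal E\equiv0$ or $\mathcal E>0$ on $[0,T]$. On $\{\mathcal E(0)>0\}$,*
$$d\log\mathcal E=O(1)\,dt+O(1)\,dB,\qquad d\log\mathcal E_\lambda=O(\lambda^2)\,dt+O(\lambda^{k-2})\,dB.\tag{2.1}$$

*Proof.* Itô's formula gives
$$d\mathcal E=\big(2(y_t,f)+\|g\|^2\big)dt+2(y_t,g)\,dB.$$
By Poincaré's inequality, $\|f\|^2+\|g\|^2\le C\mathcal E$. Thus $\mathcal E$ solves a scalar linear Itô equation with bounded coefficients, which gives the alternative and the first formula.

For the second formula, note that $|2\lambda^4(y,y_t)|\le\lambda^2\mathcal E_\lambda$. Moreover $\|y\|^2\le\lambda^{-4}\mathcal E_\lambda$ and $\|y_x\|^2\le\|y\|\|y_{xx}\|\le\lambda^{-2}\mathcal E_\lambda$. Hence $\|g\|^2\le C\lambda^{2k-4}\mathcal E_\lambda$, and Itô's formula applies again. ∎

The events in Theorems 1.1 and 1.2 do not occur when $\mathcal E\equiv0$. Conditioning on $\{\mathcal E(0)>0\}\in\mathcal F_0$, we therefore assume in Sections 3 and 4 that $\mathcal E>0$ on $[0,T]$.

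## 3. Identity for the frequency function

Let $l=\lambda(x-a+1)^2$ and $\theta=e^l$, so that $2\lambda\le l_x\le C\lambda$ and $l_{xx}=2\lambda$. Put
$$p=\theta y_t,\qquad q=\theta y_{xx},\qquad\mathcal Kv=v_{xx}+l_x^2v,\qquad\mathcal Lv=2l_xv_x+l_{xx}v.$$
We define
$$H=\|p\|^2+\|q\|^2,\qquad D=2(\mathcal Lq,p),\qquad N=D/H,$$
and call $N$ the frequency function. It is continuous and adapted.

**Theorem 3.1.** *We have*
$$dH=\big(2D+2(p,\theta f)+\|\theta g\|^2\big)dt+2(p,\theta g)\,dB,\tag{3.1}$$
$$dN=\Big(2Z^2+\frac{R+2(\mathcal Lq-Np,\theta f)-N\|\theta g\|^2}{H}-m_0m\Big)dt+m\,dB,\tag{3.2}$$
*where*
$$Z^2=\frac{\|\mathcal Lq-Np\|^2+\|\mathcal Lp+Nq\|^2}{H},\qquad m=\frac{2(\mathcal Lq-Np,\theta g)}{H},\qquad m_0=\frac{2(p,\theta g)}H,$$
$$R=4\int_Il_{xx}\big(p_x^2+q_x^2+l_x^2(p^2+q^2)\big)dx-2\big[l_xq_x^2+l_{xx}qq_x+l_x^3q^2\big]_a^b .$$

*Proof.* Since $\theta\partial_x^2\theta^{-1}=\mathcal K-\mathcal L$, equation (1.1) becomes
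$$dp=\big((\mathcal L-\mathcal K)q+\theta f\big)dt+\theta g\,dB,\qquad dq=(\mathcal K-\mathcal L)p\,dt.$$
As $p\in H_0^2(I)$, we have $(\mathcal Kp,q)=(p,\mathcal Kq)$ and $(\mathcal Lp,q)=-(p,\mathcal Lq)$. This gives (3.1).

The process $q$ has no martingale part, so $dD=2(\mathcal Lq,dp)-2(\mathcal Lp,dq)$. For $v\in H^2(I)$, integration by parts yields
$$-(\mathcal Lv,\mathcal Kv)=2\int_Il_{xx}(v_x^2+l_x^2v^2)\,dx-\big[l_xv_x^2+l_{xx}vv_x+l_x^3v^2\big]_a^b.$$
Therefore
$$dD=\big(2\|\mathcal Lp\|^2+2\|\mathcal Lq\|^2+R+2(\mathcal Lq,\theta f)\big)dt+2(\mathcal Lq,\theta g)\,dB.\tag{3.3}$$

To justify (3.1) and (3.3), apply the computation to the projection of $y$ onto the first $n$ eigenfunctions of the clamped operator $\partial_x^4$. Almost surely, the projections of $(y,y_t)$ converge in $C([0,T];H^4\times H^2)$, and those of $f,g$ converge in $L^2((0,T)\times I)$. So all terms converge in probability.

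Finally, $Z^2=(\|\mathcal Lp\|^2+\|\mathcal Lq\|^2)/H-N^2$. In Itô's formula for $D/H$, the second order terms are
$$-H^{-2}d\langle D,H\rangle+DH^{-3}d\langle H\rangle=-m_0m\,dt.$$
Combining this with (3.1) and (3.3), we obtain (3.2). ∎

## 4. Proof of the pathwise estimates (Theorem 1.1 and Theorem 1.2)

For $v\in H_0^1(I)$ we have $\int l_x\theta^2v^2\,dx=-\int\theta^2vv_x\,dx$, hence $\|\theta v\|\le\|\theta v_x\|/(2\lambda)$. Applying this to $y$ and $y_x$, we get from (H$_k$)
$$\|\theta f\|^2\le CH,\qquad\|\theta g\|^2\le\nu^2H,\qquad\text{where }\nu=C\lambda^{k-2}.\tag{4.1}$$
In particular $|m|\le2\nu Z$ and $|m_0|\le2\nu$.

We now estimate the drift in (3.2). The boundary term of $R$ at $x=a$ is $2(2\lambda q_x^2+2\lambda qq_x+8\lambda^3q^2)\ge0$. So, for some constant $C_0$,
$$R\ge8\lambda(\|p_x\|^2+\|q_x\|^2)+32\lambda^3H-e^{C_0\lambda}\mathcal B(t).$$
Since $D=2\int_Il_x(pq_x-qp_x)\,dx$, Young's inequality gives
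$$\nu^2|N|\le8\lambda\frac{\|p_x\|^2+\|q_x\|^2}{H}+C\lambda.$$
The terms containing $f$ and $m_0m$ are at most $CZ\le Z^2+C$ in absolute value. As $H\ge\mathcal E$, we conclude that for large $\lambda$ and all $s\le t$,
$$N(t)-N(s)\ge\int_s^t\Big(\lambda^3+\frac{m^2}{4\nu^2}-e^{C_0\lambda}\frac{\mathcal B}{\mathcal E}\Big)dt'+\int_s^tm\,dB.\tag{4.2}$$

**Proposition 4.1.** *There are $c,C_1,\lambda_0>0$ such that, for $\lambda\ge\lambda_0$ and every interval $J\subset[0,T]$ of length $\delta\ge C_1/\lambda$,*
$$\mathbb P\Big(\int_J\frac{\mathcal B}{\mathcal E}\,dt\le e^{-C_0\lambda}\Big)\le5\exp(-c\,\delta\lambda^{7-2k}).$$

*Proof.* Let $C_1\ge3$, and divide $J$ into consecutive closed intervals $J_1,J_2,J_3$ of length $h=\delta/3\ge1/\lambda$. The process $X=\log(H/\mathcal E_\lambda)$ satisfies $|X|\le C\lambda$. By (2.1), (3.1) and (4.1),
$$dX=\big(2N+O(\lambda^2)\big)dt+O(\lambda^{k-2})\,dB.$$
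By Lemma 2.1, outside an event of probability $4\exp(-ch\lambda^{8-2k})$, the martingale increments of $X$ over $J_1$ and $J_3$ are at most $\lambda^2h$ in absolute value. In that case
$$\Big|\frac1h\int_{J_i}N\,dt\Big|\le\frac{C\lambda}h+C\lambda^2\le C_2\lambda^2,\qquad i=1,3,$$
with $C_2$ independent of $C_1$. So each of $J_1,J_3$ contains a time at which $|N|\le C_2\lambda^2$.

Let $\tau$ be the first such time in $J_1$, or the right endpoint of $J_1$ if there is none. It is a stopping time. Apply Lemma 2.1 to $-\int_\tau^tm\,dB$ with $\gamma=1/(2\nu^2)$ and $\rho=\lambda^3h/2$. Outside an event of probability $\exp(-\lambda^3h/(4\nu^2))$,
$$\int_\tau^t\frac{m^2}{4\nu^2}\,dt'+\int_\tau^tm\,dB\ge-\frac{\lambda^3h}2\qquad\text{for all }t\in[\tau,T].$$

Suppose that neither exceptional event occurs and that $\int_J\mathcal B/\mathcal E\,dt\le e^{-C_0\lambda}$. Choose $t\in J_3$ with $|N(t)|\le C_2\lambda^2$. Then (4.2) gives
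$$2C_2\lambda^2\ge N(t)-N(\tau)\ge\tfrac12\lambda^3h-1.$$
This is impossible if $C_1=3(4C_2+3)$. Since $\nu^2=C\lambda^{2k-4}$, the proposition follows. ∎

*Proof of Theorem 1.2.* If $\min\mathcal E>e^{C_0\lambda}\mathcal S$, then $\int_0^T\mathcal B/\mathcal E\,dt\le e^{-C_0\lambda}$. Apply Proposition 4.1 with $J=[0,T]$ and replace $\lambda$ by $\lambda/C_0$. ∎

*Proof of Theorem 1.1.* Divide $[0,T]$ into $n=\lceil\lambda^{1/2}\rceil$ intervals of length $\delta=T/n$, and let $\lambda$ be large. By (2.1) and Lemma 2.1, the oscillation of $\log\mathcal E$ on a given interval exceeds $\lambda$ with probability at most $2\exp(-c\lambda^2/\delta)$.

We combine this with Proposition 4.1 for $k=2$. Outside an event of probability $7n\exp(-c\lambda^{5/2})$, each of the $n$ intervals $J$ satisfies
$$\min_J\mathcal E\ge e^{-\lambda}\max_J\mathcal E,\qquad\int_J\frac{\mathcal B}{\mathcal E}\,dt>e^{-C_0\lambda}.$$
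Taking an interval on which $\mathcal E$ attains its maximum over $[0,T]$, we get $\mathcal S\ge e^{-(C_0+1)\lambda}\max_{[0,T]}\mathcal E$. It remains to replace $\lambda$ by $\lambda/(C_0+1)$ and to decrease $c$. ∎

## 5. The system with zero initial and end values (Theorem 1.4)

We show that, with high probability, a noise can cancel a given force exactly without enlarging its support. We begin with a scalar equation. Write $\varphi^*(t)=\sup_{s\le t}|\varphi(s)|$.

**Lemma 5.1.** *For every $K\ge72^2$ there are a stopping time $\tau_K\le1$ of the Brownian filtration, with $\mathbb P(\tau_K<1)\le C/K$, and a linear map $\varphi\mapsto(v,\beta)$ with the following property. If $\varphi$ is continuous and adapted on $[0,1)$, then $v,\beta$ are adapted, $v$ is $C^1$,*
$$dv'=\varphi\,dt+\beta\,dB,\qquad v(0)=v'(0)=0,$$
*and for $t<\tau_K$,*
$$|v(t)|\le14K^{-1/2}(1-t)^2\varphi^*(t),\qquad|v'(t)|+|\beta(t)|\le CK^3(1-t)^{1/4}\varphi^*(t).\tag{5.1}$$
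*The constant $C$ is absolute. The map acts on each path through Lebesgue integrals, so it commutes with differentiation in a parameter.*

*Proof.* **Step 1.** Let
$$\Phi(s)=\int_0^s\exp\big(-K^2(B(s)-B(s'))-\tfrac12K^4(s-s')\big)ds',$$
so that $d\Phi=ds-K^2\Phi\,dB$. We claim that, outside an event of probability $C/K$,
$$\Phi(s)<K\ \text{ and }\ \int_0^s\Phi\,ds'<K^{-1/2}\ \text{ for all }s\le1,\qquad\Phi(1)<K^{-1/2}.\tag{5.2}$$

On $[0,1]$, $\Phi(s)+1-s$ is a nonnegative local martingale starting from $1$. Thus $\mathbb P(\max_{[0,1]}\Phi\ge K)\le1/K$. By time reversal and scaling, $\Phi(s)$ is dominated in law by $K^{-4}\int_0^\infty e^{B(s')-s'/2}ds'$. Hence
$$\mathbb E\,\Phi(s)^{1/2}\le K^{-2}\sum_{n\ge0}\mathbb E\max_{[n,n+1]}e^{B(s')/2-s'/4}\le CK^{-2}\sum_{n\ge0}e^{-n/8}.$$
By Markov's inequality, $\Phi(1)^{1/2}+\int_0^1\Phi^{1/2}ds<1/K$ outside an event of probability $C/K$. Together with $\max\Phi<K$, this proves the claim.

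**Step 2.** For $i\ge0$ put $t_i=1-2^{-i}$, $\delta_i=2^{-i-1}$ and $K_i=(i+1)^2K$. Define $\Phi_i$ as in Step 1, from $K_i$ and the Brownian motion $\delta_i^{-1/2}(B(t_i+\delta_is)-B(t_i))$. Let $\tau_K$ be the first time $t_i+\delta_is$ at which $(\Phi_i,K_i)$ violates (5.2), the last condition being tested at $s=1$. Put $\tau_K=1$ if there is no violation. Then $\mathbb P(\tau_K<1)\le\sum_iC/K_i\le C/K$.

Suppose $v$ has been defined up to $t_i$. Let $\pi_i$ be the cubic polynomial with $(\pi_i,\pi_i')=(v,v')$ at $t_i$ and $(\pi_i,\pi_i')=(0,0)$ at $t_{i+1}$. With $n_i=|v(t_i)|/\delta_i^2+|v'(t_i)|/\delta_i$, we have on $[t_i,t_{i+1}]$
$$|\pi_i|\le\delta_i^2n_i,\qquad|\pi_i'|\le2\delta_in_i,\qquad|\pi_i''|\le6n_i.$$
On this interval set $v=\pi_i+\int_{t_i}^tw\,dt'$ and $\beta=-K_i^2\delta_i^{-1/2}w$, where
$$dw=(\varphi-\pi_i'')\,dt-K_i^2\delta_i^{-1/2}w\,dB,\qquad w(t_i)=0.$$
Then $dv'=\varphi\,dt+\beta\,dB$. The variation of constants formula expresses $w$ as a Lebesgue integral, and gives for $t=t_i+\delta_is$
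$$|w(t)|\le\delta_i\Phi_i(s)\big(\varphi^*(t)+6n_i\big).$$

Fix a path and $t<\tau_K$, and assume by homogeneity that $\varphi^*(t)\le1$. As long as $t_{i+1}\le t$, (5.2) gives $n_{i+1}\le6K^{-1/2}(1+6n_i)$. Since $n_0=0$, induction yields $n_i\le12K^{-1/2}\le1/6$. If $t\in[t_i,t_{i+1})$, it follows that
$$|v(t)|\le14K^{-1/2}\delta_i^2,\qquad|v'(t)|\le CK_i\delta_i,\qquad|\beta(t)|\le2K_i^3\delta_i^{1/2}.$$
Since $\delta_i\le1-t$ and $(i+1)^6\delta_i^{1/4}\le C$, we obtain (5.1). ∎

**Proposition 5.2.** *Let $J=[t_0,t_0+h]$ with $h\le h_0$. Let $F(t,x)$ be deterministic, with all $x$-derivatives continuous on $J\times\mathbb R$, and suppose that*
$$|\partial_x^jF(t,x)|\le S(x)R_0^j(j!)^{3/2}\qquad(j\ge0)$$
*for a bounded function $S\ge0$ and a constant $R_0$. For every $K\ge72^2$ there are a stopping time $\tau\in J$, depending only on the increments of $B$ in $J$, and adapted processes $z,g$ on $[t_0,\tau]$ with the following properties.*

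*(a) $\mathbb P(\tau<t_0+h)\le C/K$, with $C$ absolute.*

*(b) $dz_t+z_{xxxx}\,dt=F\,dt+g\,dB$ and $z(t_0)=z_t(t_0)=0$. The $x$-derivatives of $z$ and $z_t$ are continuous.*

*(c) $z(t_0+h)=z_t(t_0+h)=0$ on $\{\tau=t_0+h\}$.*

*(d) For $j\le4$, with $C'$ depending only on $R_0$ and $h_0$,*
$$|\partial_x^jz|\le C'K^{-1/2}h^2S(x),\qquad|\partial_x^jz_t|\le C'K^3hS(x),\qquad|\partial_x^jg|\le C'K^3h^{1/2}S(x).$$

*Proof.* Substitute $t=t_0+hs$, $z=h^2\tilde z$, $g=h^{1/2}\tilde g$, and drop the tildes. By Brownian scaling, we must solve on $[0,1]$
$$dz_s+h^2z_{xxxx}\,ds=F\,ds+g\,dB.$$
Put $\tau=\inf_{n\ge0}\tau_{4^nK}$, so that (a) holds. For each $x$, let $(z^n,g^n)$ be the image under the map of Lemma 5.1, with parameter $4^nK$, of
$$\varphi^0=F,\qquad\varphi^n=-h^2\partial_x^4z^{n-1}\quad(n\ge1).$$
Note that $14(4^nK)^{-1/2}=14K^{-1/2}2^{-n}\le2^{-n}$. Iterating (5.1), we find for $s<\tau$
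$$|\partial_x^jz^n|\le14K^{-1/2}(1-s)^2\,2^{-n(n+1)/2}h^{2n}\sup_J|\partial_x^{4n+j}F(\cdot,x)|,$$
$$|\partial_x^jz^n_s|+|\partial_x^jg^n|\le C64^nK^3(1-s)^{1/4}\,2^{-n(n-1)/2}h^{2n}\sup_J|\partial_x^{4n+j}F(\cdot,x)|.$$
The factor $2^{-n^2/2}$ dominates $C^n((4n+j)!)^{3/2}$ for every $C$. Therefore $z=\sum z^n$, $z_s$ and $g=\sum g^n$ converge uniformly with all $x$-derivatives, with deterministic bounds.

Summing the equations $dz^n_s=\varphi^nds+g^ndB$ gives (b). The powers of $1-s$ give (c), and the displayed bounds give (d). We extend $z,z_s$ to $s=\tau$ by continuity and set $g(\tau)=0$. ∎

*Proof of Theorem 1.4.* Choose $\phi\ne0$ in the Gevrey class of order $3/2$, with compact support in $(a,b)$. Apply Proposition 5.2 with $J=[0,T]$, $F=-\phi''''$, and $S$ a multiple of the indicator of $\operatorname{supp}\phi$.

Set $y=\phi+z$ on $[0,\tau]$. After $\tau$, put $g=0$ and let $y$ evolve by the free clamped beam equation. Then $y$ is a regular solution with $f=0$, and $g\in L^\infty_{\mathcal F}(0,T;H^4(I))$ by (d). On $\{\tau=T\}$ we have $\operatorname{supp}y(t)\subset\operatorname{supp}\phi$ and $\|y_{xx}(t)-\phi''\|\le CK^{-1/2}$ for all $t$. It suffices to take $K$ large. ∎

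## 6. Proof of the optimality (Theorem 1.3)

We first build a deterministic wave packet which runs back and forth without reaching the ends of the beam. The force needed to turn it around is then moved away from the zeros of $\partial_x^ky$. Finally, Proposition 5.2 replaces this force by a noise.

A change of variables $x\mapsto\kappa x+\kappa'$, $t\mapsto\kappa^2t$ only changes $T$ and $M$, and multiplies $\mathcal E$ and $\mathcal S$ by bounded factors. So we take $I=[-8,8]$. The even clamped eigenfunctions are
$$v_\ell(x)=\cos\mu_\ell x-\frac{\cos8\mu_\ell}{\cosh8\mu_\ell}\cosh\mu_\ell x,\qquad\tan8\mu_\ell=-\tanh8\mu_\ell,$$
where $8\mu_\ell=\ell\pi-\pi/4+O(e^{-16\mu_\ell})$. Let $\mu=\mu_\ell$ be large, and put $\mu'=\mu_{5\ell-1}=5\mu+O(e^{-\mu})$.

We pass to the variables $(\mu^2t,\mu x)$ and call them $(t,x)$ again. The domain is now $[0,T\mu^2]\times[-8\mu,8\mu]$, and (1.2) becomes
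$$dy_t+y_{xxxx}\,dt=\mu^{k-3}\sigma\,\partial_x^ky\,dB$$
with a rescaled Brownian motion. It is therefore enough to construct regular solutions of $dy_t+y_{xxxx}\,dt=g\,dB$ such that
$$|g|\le\varepsilon|\partial_x^ky|,\qquad\varepsilon=M\mu^{k-3}.\tag{6.1}$$
Indeed, we then put $\sigma=g/(\mu^{k-3}\partial_x^ky)$ where $g\ne0$, and $\sigma=0$ elsewhere.

We use a small parameter $\eta>0$, and always take $\mu$ large in terms of $\eta$ and $T$. In Steps 1–3 all constants are absolute, and $-2\le t\le T\mu^2+2$.

**Step 1. The deterministic profile.** The function
$$Y_0=\cos t\;v_\ell(x/\mu)+\sin\big((\mu'/\mu)^2t\big)\,v_{5\ell-1}(x/\mu)$$
solves the free clamped beam equation. For $|x|\le7.5\mu$ we have, in $C^3$,
$$Y_0=\cos t\cos x+\sin25t\cos5x+O(e^{-\mu/3}).\tag{6.2}$$
Moreover $|\cos t|+|\sin25t|\ge c$, because these two periodic functions have no common zero.

Next consider the Gaussian packets
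$$\Gamma^{p,\alpha}(t,x)=\Big(1+\frac{4i\alpha t}\mu\Big)^{-1/2}\exp\Big(ipx-ip^2t-\frac{\alpha(x-2pt)^2}{\mu+4i\alpha t}\Big).$$
They solve $\Gamma_t=i\Gamma_{xx}$, hence $\Gamma_{tt}+\Gamma_{xxxx}=0$. Choose $\alpha',\alpha''\in[\eta,2\eta]$ with
$$\frac{\alpha'}{1+16\alpha'^2}=\frac{\alpha''}{1+4\alpha''^2}=\eta.$$
Divide the time axis into consecutive intervals $\Delta_j$, with midpoints $s_j$, of length $2\mu$ for even $j$ and $\mu$ for odd $j$. Put $\Gamma_j(t,x)=\Gamma^{p_j,\alpha_j}(t-s_j,x)$, where $(p_j,\alpha_j)=(2,\alpha')$ for even $j$ and $(-4,\alpha'')$ for odd $j$.

During $\Delta_j$, the centre $2p_j(t-s_j)$ moves from $-4\mu$ to $4\mu$, or back. At the common endpoint of $\Delta_j$ and $\Delta_{j+1}$, both $|\Gamma_j|$ and $|\Gamma_{j+1}|$ are comparable to $\exp(-\eta(x\mp4\mu)^2/\mu)$, with the same sign. By the explicit formula,
$$\big|\nabla\big(\log\Gamma_j-ip_jx+ip_j^2t\big)\big|\le C\eta\qquad\text{for complex }|t-s_j|\le2\mu,\ |x|\le9\mu.\tag{6.3}$$
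Hence $|\Gamma_j|$ and $|\Gamma_{j+1}|$ remain comparable within a time $2/\eta$ of the common endpoint. Also, Cauchy's estimates give $|\partial_t^i\partial_x^n\Gamma_j|\le C\,i!\,|\Gamma_j|$ for $n\le4$, $|x|\le8\mu$ and $t$ within $2/\eta$ of $\Delta_j$.

Let $\Sigma$ be the set of times within $1/\eta$ of an endpoint of some $\Delta_j$. Choose a nonnegative partition of unity $\{\chi_j(t)\}$ such that $\chi_j$ is supported within $1/\eta$ of $\Delta_j$ and
$$|\chi_j^{(i)}|\le(C\eta)^i(i!)^{3/2}\mathbf 1_\Sigma\qquad(i\ge1).$$
Let $\zeta\in C_0^\infty(-7,7)$ equal $1$ on $[-6,6]$. Take $r=\mu^{-1/2}$ for assertion (i) and $r=0$ for assertion (ii), and put
$$A(t)=\exp\big(\eta\mu-r(T\mu^2-t)\big).$$
We define the profile and its envelope by
$$Y=Y_0+\zeta(x/\mu)A(t)\sum_j\chi_j(t)\operatorname{Re}\Gamma_j,\qquad W=1+A(t)\sum_j\chi_j(t)|\Gamma_j|.$$
By the preceding remarks, $W$ changes by at most a factor $C$ over distances up to $20$. For $t\in\operatorname{supp}\chi_j$ we also have
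$$A|\Gamma_j|\le C\min(1,A)\,W,\qquad\text{and}\qquad A|\Gamma_j|\le Ce^{-3\eta\mu}\ \text{ if }6\mu-10\le|x|\le8\mu.\tag{6.4}$$

**Step 2. Two properties of $Y$.** The force $F=Y_{tt}+Y_{xxxx}$ equals
$$\zeta\operatorname{Re}\sum_j\big((A\chi_j)''\Gamma_j+2(A\chi_j)'\partial_t\Gamma_j\big)+A\sum_j\chi_j[\partial_x^4,\zeta]\operatorname{Re}\Gamma_j,$$
where $\zeta$ stands for $\zeta(x/\mu)$. It vanishes for $|x|\ge7\mu$. By Leibniz's rule and (6.4),
$$|\partial_t^iF|\le C^{i+1}(i!)^{3/2}u(t)W,\qquad u(t):=\min(1,A(t))\big(\eta\mathbf 1_\Sigma(t)+r\big)+e^{-\eta\mu}\le3\eta.\tag{6.5}$$

Now fix $t_0\in[-1,T\mu^2+1]$ and $|x_0|\le7\mu+2$. By (6.2)–(6.4), in $C^2([x_0,x_0+2\pi])$,
$$Y(t_0,x)=\operatorname{Re}\sum_{p\in\{1,5,2,-4\}}c_pe^{ipx}+O\big(\eta W(t_0,x_0)\big),\qquad\sum_p|c_p|\ge cW(t_0,x_0).$$
If the interval meets $\{|x|>6\mu\}$, the packets are part of the error and $c_2=c_{-4}=0$.

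The four numbers $|p|$ are distinct and nonzero. So, for small $\eta$, Parseval's identity gives a point of this interval at which $|\partial_x^kY|\ge cW$. Also $|\nabla\partial_x^kY|\le CW$ nearby. Consequently there are absolute constants $c_0>0$ and $d\in(0,1/2)$ such that, for each such $(t_0,x_0)$, some closed interval $G\subset[x_0,x_0+7]$ of length $d$ satisfies
$$|\partial_x^kY|\ge c_0W\qquad\text{on }[t_0,t_0+d]\times G.\tag{6.6}$$

**Step 3. Moving the force away from the zeros.** Let $\{\rho_m(t)\}$ be a partition of unity formed by translates of one Gevrey function of order $3/2$, with $\rho_m$ supported in $U_m=[md/2,md/2+d]$. For integers $m,n$ with $-1\le m\le2T\mu^2/d$ and $|n|\le7\mu+1$, put
$$F_{mn}=\rho_m(t)\mathbf 1_{[n,n+1)}(x)F.$$
Choose $G_{mn}\subset[n+1,n+8]$ as in (6.6), with $t_0=md/2$. Define
$$Z_{mn}(t,x)=\sum_{i\ge0}(-1)^i\int_{-\infty}^x\frac{(x-x')^{4i+3}}{(4i+3)!}\,\partial_t^{2i}F_{mn}(t,x')\,dx'.$$

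The series converges by (6.5), since $(4i)!\ge((2i)!)^2$. Its sum is smooth in $t$ with values in $W^{4,\infty}_{\rm loc}$. It vanishes for $x\le n$ and for $t\notin U_m$, and it solves $(\partial_t^2+\partial_x^4)Z_{mn}=F_{mn}$. On $[n,n+8]$ we have $|\partial_x^jZ_{mn}|\le CuW$ for $j\le2$.

For $x\ge n+1$, $Z_{mn}$ coincides with an entire function of $x$, which is bounded by $Cu(t)W(t,n)$ on the disc $|x-n|\le10$. Thus $|\partial_x^jZ_{mn}|\le C\,j!\,uW$ on $G_{mn}$ for every $j$.

Let $\vartheta_{mn}(x)$ be a translate of one Gevrey function of order $3/2$, equal to $1$ to the left of $G_{mn}$ and to $0$ to its right. Set
$$\bar Y=Y-\sum_{m,n}\vartheta_{mn}Z_{mn}.$$
Only boundedly many terms are nonzero at each point. For $0\le t\le T\mu^2$,
$$\bar F:=\bar Y_{tt}+\bar Y_{xxxx}=-\sum_{m,n}[\partial_x^4,\vartheta_{mn}]Z_{mn},\qquad|\partial_x^k(\bar Y-Y)|\le C\eta W.$$
We now fix $\eta$ so small that $C\eta\le c_0/2$. For $0\le m<2T\mu^2/d$ put
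$$Q_m=\Big[\frac{md}2,\frac{(m+1)d}2\Big]\cap[0,T\mu^2],\qquad\mathcal G_m=\bigcup_n(G_{m-1,n}\cup G_{mn}),$$
$$u_m=\sup_{Q_m}u,\qquad W_m(x)=W(md/2,x).$$
Only $\rho_{m-1}$ and $\rho_m$ can be nonzero on $Q_m$, and $Q_m\subset U_{m-1}\cap U_m$. Therefore, for $t\in Q_m$ and all $j\ge0$,
$$|\partial_x^j\bar F|\le C^{j+1}(j!)^{3/2}u_mW_m\mathbf 1_{\mathcal G_m},\qquad|\partial_x^k\bar Y|\ge cW_m\ \text{ on }\mathcal G_m.\tag{6.7}$$

**Step 4. Replacing the force by a noise.** Fix $K$ so that the probability in Proposition 5.2(a) is at most $1/2$. Divide $Q_m$ into
$$n_m=\big\lceil C_*(1+u_m^2\varepsilon^{-2})\big\rceil$$
equal intervals, where $C_*$ is a large constant. Their length $h$ satisfies $h\le1/C_*$ and $h^{1/2}u_m\le\varepsilon C_*^{-1/2}$.

On each of these intervals apply Proposition 5.2 to the force $-\bar F$. By (6.7) and (d), the resulting processes satisfy
$$|\partial_x^kz|\le CC_*^{-2}W_m\mathbf 1_{\mathcal G_m},\qquad|g|\le CC_*^{-1/2}\varepsilon W_m\mathbf 1_{\mathcal G_m}.$$
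We say that an interval *fails* if its stopping time is smaller than its right endpoint. By (c), the processes $z$ of successive intervals join continuously, together with $z_t$, until the first failure.

Put $y=\bar Y+z$ up to the stopping time of the first failure. Afterwards put $g=0$ and let $y$ evolve freely. Then $y$ is a regular solution of $dy_t+y_{xxxx}\,dt=g\,dB$ with deterministic initial data. If $C_*$ is large, then before the first failure
$$|\partial_x^ky|\ge cW_m\qquad\text{on }Q_m\times\mathcal G_m,\tag{6.8}$$
and (6.1) holds at all times.

Let $\Omega_\mu$ be the event that no interval fails. By independence of the Brownian increments,
$$\mathbb P(\Omega_\mu)\ge2^{-\sum n_m},\qquad\sum_mn_m\le C\mu^2+C\mu^{6-2k}\sum_mu_m^2.$$
From here on, constants may also depend on $T$ and $M$. The components of $\Sigma$ have bounded length, and consecutive ones are at distance comparable to $\mu$.

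If $r=0$, there are $O(\mu)$ relevant components, so $\sum u_m^2\le C\mu$. Hence
$$\mathbb P(\Omega_\mu)\ge\exp(-C\mu^{7-2k}).\tag{6.9}$$

If $r=\mu^{-1/2}$, then $A\ge1$ only on a final interval of length $\eta\mu^{3/2}$, which meets $O(\mu^{1/2})$ components of $\Sigma$. Going backwards from this interval, $A$ decays at the rate $r$. Thus
$$\sum_mu_m^2\le C\mu^{1/2}+Cr^2(\mu^{3/2}+r^{-1})\le C\mu^{1/2},$$
and for $k=2$ we obtain
$$\mathbb P(\Omega_\mu)\ge\exp(-C\mu^{5/2}).\tag{6.10}$$

**Step 5. Conclusion.** On $\Omega_\mu$ we have $y=Y_0$ near $x=8\mu$ at all times. In the original variables this gives $\mathcal S\le C\mu^6$.

For $t\in Q_m\cap\Delta_j$, choose $n$ within distance $1$ of the centre of $\Gamma_j$. Then $W_m\ge cA(t)$ on $G_{mn}$, so (6.8) gives $|\partial_x^ky|\ge cA(t)$ on an interval of length $d$. By Poincaré's inequality, the energy in the original variables is at least $c\mu^{-1}A^2$ at the corresponding time. Hence, on $\Omega_\mu$,
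$$\mathcal E(T)\ge c\mu^{-7}e^{2\eta\mu}\mathcal S\quad\text{if }r=\mu^{-1/2},\qquad\min_{[0,T]}\mathcal E\ge c\mu^{-7}e^{2\eta\mu}\mathcal S\quad\text{if }r=0,$$
and these energies are positive.

Given a large $\lambda$, choose $\mu=\mu_\ell\in[\lambda/\eta,\lambda/\eta+1]$. Then $c\mu^{-7}e^{2\eta\mu}>e^\lambda$. Assertion (i) follows from (6.10), and assertion (ii) from (6.9). This proves Theorem 1.3. ∎
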